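# Finitary Reconstruction Beyond the Weak Topology

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adams and Nobel showed that every ergodic Lebesgue measure preserving transformation of $[0,1)$ can be recovered in the weak topology from finite segments of a trajectory, but that no Borel scheme recovers all of them in the strong topology. This paper determines when strong reconstruction is possible. Fix a reference measure and an analytic set of pairs, each consisting of a data sequence and a transformation. A Borel scheme that is strongly consistent for every pair exists if and only if the set contains no *switching tree*, a configuration indexed by the Cantor set. For Hölder maps of a compact space, observed along dense trajectories, this reduces to a separability condition.

If consistency is required only along almost every trajectory, and measurability only for one transformation at a time, then the existence of a strongly consistent scheme for all ergodic Lebesgue measure preserving transformations is independent of ZFC. Finally, Borel schemes converging almost everywhere exist for every weakly $\sigma$-compact family of these transformations, but not for the whole family.

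## 1 Introduction

Suppose that an unknown ergodic transformation $T$ preserves a probability measure $\mu$ on a Polish space $X$, and that one trajectory $x,Tx,T^2x,\ldots$ is observed. The whole of a typical trajectory specifies $T$ up to a null set (see Maharam [17]). A *finitary* procedure must instead base its $n$'th estimate on the first $n$ observations. Ornstein and Weiss [19] gave such a procedure for Bernoulli processes and the $\overline d$ metric.

Adams and Nobel [2] studied the finitary reconstruction of $T$ itself. They assumed that $\mu$ belongs to
$$\mathcal D(\mu_0,M)=\{\mu: 1/M\le d\mu/d\mu_0\le M\}$$
for a known measure $\mu_0$ and constant $M$, and produced estimates converging in the weak topology: $\mu(\hat T_n^{-1}A\,\Delta\,T^{-1}A)\to0$ for each Borel set $A$.

They also considered the strong topology, which asks that $\mu\{\hat T_n\neq T\}\to0$, so that the estimates are exactly right on most of the space. They showed that infinite interval exchanges can be reconstructed both strongly and pointwise, while a family of perturbed adding machines cannot be reconstructed strongly. Their paper does not say what separates the two examples, or whether pointwise reconstruction is always possible. These questions are answered here.

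### 1.1 Statement of Principal Results

Let $\rho$ be the metric of $X$, let $\mu_0$ be a non-atomic Borel probability measure on $X$, and let $\mathbb N=\{1,2,\ldots\}$. Let $\mathcal L$ be the Polish space of Borel maps $X\to X$, modulo null sets, with the topology of convergence in measure. On $\mu_0$-preserving maps this is the weak topology. The *strong metric*
$$d(S,T)=\mu_0\{S\ne T\}=\sup_m\int\min\{1,m\rho(Su,Tu)\}\,d\mu_0(u)$$
is lower semicontinuous on $\mathcal L\times\mathcal L$, and is not separable. Replacing $\mu_0$ by an equivalent measure does not change its convergent sequences.

A *scheme* is a sequence of maps $T_n:X^{n+1}\to X$ such that each estimate $\hat T_n=T_n(\cdot\,;x_1,\ldots,x_n)$ is a Borel map of $X$. No regularity in the data is assumed. The scheme is *Borel* if each $T_n$ is jointly Borel.

A *reconstruction problem* is a set $\mathcal A\subseteq X^{\mathbb N}\times\mathcal L$. A scheme is *strongly consistent* for $\mathcal A$ if, for every $(\mathbf x,T)\in\mathcal A$, the estimates made from $\mathbf x$ satisfy $d(\hat T_n,T)\to0$.

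Recall that a set is *analytic* if it is a Borel image of a Borel subset of a Polish space. The problems met in practice are analytic. For example, let $T_\theta(u)$ be jointly Borel in $u$ and a parameter $\theta$ from a Polish space, with each $T_\theta$ preserving $\mu_0$. One obtains an analytic problem by pairing each $T_\theta$ with all of its dense trajectories, or with all of its reconstruction sequences in the sense of [2].

**Definition:** Let $\epsilon>0$. An *$\epsilon$-switching tree* in $\mathcal A$ is a family of pairs $(\mathbf x^G,T_G)\in\mathcal A$, indexed by the sets $G\subseteq\mathbb N$, such that

1. the first $n$ terms of $\mathbf x^G$ depend only on $G\cap[1,n]$;
2. $d(T_F,T_G)>\epsilon$ whenever $G$ is infinite and $F=G\cap[1,n]$ for some $n\ge0$.

A *switching tree* is an $\epsilon$-switching tree for some $\epsilon>0$. One may think of $G$ as the set of times at which the source of the data is exchanged for another that explains the past equally well.

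**Theorem 1** *For an analytic reconstruction problem $\mathcal A$ the following are equivalent.*

*(a) Some Borel scheme is strongly consistent for $\mathcal A$.*

*(b) Some scheme is strongly consistent for $\mathcal A$.*

*(c) $\mathcal A$ contains no switching tree.*

All the sequences in a switching tree take their values in a single countable set. For regular maps this leads to a simpler criterion.

**Corollary 1** *Let $X$ be compact and let $\mu_0$ have full support. Let $\mathcal A$ be an analytic set of pairs $(\mathbf x,T)$ in which $T$ is Hölder continuous and $\mathbf x$ is a dense trajectory of $T$. A strongly consistent Borel scheme exists if and only if, for every countable $C\subseteq X$, the set*
$$\mathcal T_C=\{T:(\mathbf x,T)\in\mathcal A\text{ for some }\mathbf x\in C^{\mathbb N}\}$$
*is separable in the strong metric.*

Theorem 1 shows that measurability costs nothing when the data sequences are specified in advance. The situation changes if a scheme may fail on an unspecified null set of trajectories of each transformation.

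Call a scheme *orbitwise measurable* if, for each transformation $T$ under consideration and each $n$, the map
$$(x,u)\mapsto T_n(u;x,Tx,\ldots,T^{n-1}x)$$
is measurable for the completion of $\mu_0\times\mu_0$. This ensures that the errors are random variables, whichever transformation generates the data. Lebesgue measure on $[0,1)$ is denoted by $\lambda$.

**Theorem 2** *(a) Assume that every union of fewer than $2^{\aleph_0}$ null sets is null, as is the case under the continuum hypothesis or Martin's axiom. Given $\mu_0$ and $M$, there is an orbitwise measurable scheme such that $d(\hat T_n,T)\to0$ along almost every trajectory of every ergodic $T$ preserving a measure in $\mathcal D(\mu_0,M)$.*

*(b) In the iterated Silver model of set theory, for every scheme on $[0,1)$ there are an ergodic $\lambda$-preserving $T$ and a non-null set of initial points for which $\lambda\{\hat T_n\ne T\}\ge1/4$ for all $n$.*

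*Thus, if ZFC is consistent, it neither proves nor refutes the existence of an orbitwise measurable scheme that is strongly consistent along almost every trajectory of every ergodic $\lambda$-preserving transformation.*

The scheme in (a) cannot be Borel, since the proof of the negative result in [2] uses only almost every trajectory. The last theorem concerns pointwise convergence, and needs no additional axioms.

**Theorem 3** *Let $X=[0,1)$ and let $\mathcal E$ be the set of ergodic $\lambda$-preserving transformations.*

*(a) For every weakly $\sigma$-compact $\mathcal T\subseteq\mathcal E$ there is a Borel scheme such that, for each $T\in\mathcal T$,*
$$T_n(u;x,\ldots,T^{n-1}x)\to Tu\quad\text{for almost every }(x,u).\tag{1}$$

*(b) No orbitwise measurable scheme satisfies (1) for every $T\in\mathcal E$. Moreover, if an orbitwise measurable scheme is weakly consistent along almost every trajectory of every $T\in\mathcal E$, then for some $T\in\mathcal E$ the convergence in (1) fails at almost every $(x,u)$.*

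Theorem 1 has antecedents in two fields. For data from a countable alphabet, identification in the limit goes back to Gold [11], and for two-valued targets the corresponding dichotomy is the Hurewicz theorem of Kechris, Louveau and Woodin [16]. The safe sets used below are modelled on the independent sets of Carroy, Miller and Soukup [7]. For uncountable $X$, Maitra, Pestien and Ramakrishnan [18] proved related separation theorems linking the Borel sets of $X^{\mathbb N}$ with the product of discrete topologies. Bousquet *et al.* [6] used countable ordinal ranks to obtain universally measurable learning rules. In the present problem the alphabet is uncountable, the target is non-separable, and the resulting scheme is Borel.

Ben-David *et al.* [4] found a different learning problem whose solvability is independent of ZFC. The labelling rule in the proof of Theorem 2(a) is the well-ordering strategy of Hardin and Taylor [13]. Theorem 3(b) contrasts with independent sampling, where almost everywhere convergent estimates of arbitrary bounded functions exist (Devroye [8]). Its proof misleads a scheme by means of almost invariant sets, as in [1], within a category argument of the kind used by del Junco and Rosenblatt [14].

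### 1.2 Summary

Section 2 characterizes finitary estimation in an arbitrary lower semicontinuous metric on a compact space. Theorem 1 and Corollary 1 are deduced in Section 3, which ends with two examples. Theorem 2 is proved in Section 4, and Theorem 3 in Section 5.

## 2 Estimation in a Lower Semicontinuous Metric

In this section $Y$ is a compact metrizable space, and $d$ is a metric on $Y$ that is lower semicontinuous on $Y\times Y$. Topological and Borel notions refer to the compact topology.

An *estimator* is a sequence of maps $\hat y_n:X^n\to Y$. It is *consistent* for $\mathcal A\subseteq X^{\mathbb N}\times Y$ if $d(\hat y_n(x_1,\ldots,x_n),y)\to0$ for every $(\mathbf x,y)\in\mathcal A$. Switching trees $(\mathbf x^G,y_G)$ are defined as before.

**Theorem 4** *If $\mathcal A$ contains a switching tree then no estimator is consistent for $\mathcal A$. If $\mathcal A$ is analytic and contains no switching tree then some Borel estimator is consistent for $\mathcal A$.*

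**Remark:** The theorem applies, for example, to the total variation metric on the probability measures of a compact metric space, and to the $\overline d$ metric on stationary processes over a finite alphabet.

The proof uses the following classical facts, all of which can be found in Kechris [15].

* **(F1) Lusin separation.** If an analytic set is contained in a coanalytic set, some Borel set lies between them.
* **(F2) Novikov separation.** If an analytic set is covered by coanalytic sets $C_1,C_2,\ldots$, it is covered by Borel sets $B_i\subseteq C_i$.
* **(F3) First reflection theorem.** Let $\Phi$ be a property of subsets of a Polish space $W$. Suppose that $\{z:U_z\text{ has }\Phi\}$ is coanalytic for every Polish $Z$ and analytic $U\subseteq Z\times W$. Then every analytic set with $\Phi$ is contained in a Borel set with $\Phi$.
* **(F4)** The set of well-founded trees on $\mathbb N$ is not analytic.
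* **(F5)** A Borel set with compact sections in a product of Polish spaces has a Borel projection, and contains the graph of a Borel function on that projection.

### 2.1 Safe Sets

Let $\mathcal A$ be analytic and non-empty, and fix $\epsilon>0$. Choose a continuous map $w\mapsto(\mathbf x(w),y(w))$ of $W=\mathbb N^{\mathbb N}$ onto $\mathcal A$.

Write $\mathbf x_n(w)$ for the first $n$ terms of $\mathbf x(w)$, and write $v\sim_n w$ if $\mathbf x_n(v)=\mathbf x_n(w)$. Let $N(w,n)$ be the set of points of $W$ having the same first $n$ coordinates as $w$. Define the closed sets
$$[w,n]=\{v\in N(w,n):v\sim_n w\}.$$

**Definition:** A set $U\subseteq W$ is *unsafe* if there are $v\in W$ and $w_1,w_2,\ldots\in U$ such that
$$w_k\sim_k v\quad\text{and}\quad d(y(w_k),y(v))>\epsilon\qquad\text{for all }k.\tag{2}$$
Otherwise $U$ is *safe*.

Thus $U$ is safe when each $v\in W$ admits an integer $k$ such that $d(y(w),y(v))\le\epsilon$ for all $w\in U$ with $w\sim_k v$. Subsets of safe sets are safe. Since (2) is a Borel condition, safety satisfies the hypothesis of (F3).

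Define decreasing sets $W_\alpha$, $\alpha<\omega_1$, by $W_0=W$ and
$$W_{\alpha+1}=\{w\in W_\alpha: W_\alpha\cap[w,n]\text{ is unsafe for every }n\},$$
taking intersections at limit ordinals. By induction, each $W_\alpha$ is analytic.

**Lemma 1** *If $W_\alpha\neq\emptyset$ for every $\alpha<\omega_1$, then $\mathcal A$ contains an $\epsilon$-switching tree.*

**Proof:** Say that a pair $(w,n)$ is *separated* from $v$ if, for some $m$,
$$d(y(w'),y(v'))>\epsilon\quad\text{for all }w'\in N(w,n),\ v'\in N(v,m).$$
This is an open condition on $(w,v)$. By lower semicontinuity it holds for all large $n$ whenever $d(y(w),y(v))>\epsilon$.

A *splitting* of $(w,n)$ consists of a point $v$ and pairs $(w_k,n_k)$, $k\ge1$, such that
$$w_k\in[w,n],\qquad n_k>\max(n,k),\qquad w_k\sim_k v,\qquad (w_k,n_k)\text{ is separated from }v.$$
These are Borel conditions. They imply that $[w_k,n_k]\subseteq[w,n]$, and, on taking $k\geq n$, that $v\sim_n w$. If $w\in W_{\beta+1}$ then, for any $n$, the pair $(w,n)$ has a splitting with every $w_k\in W_\beta$.

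Let $S$ be a non-empty tree of finite sequences from $\mathbb N$. An *$S$-system* consists of pairs $p_{\sigma,\kappa}$, for $\sigma\in S$ and $\kappa\in\mathbb N^{|\sigma|}$, together with points $v_{\sigma i,\kappa}$, subject to one requirement: whenever $\sigma i\in S$, the point $v_{\sigma i,\kappa}$ and the pairs $p_{\sigma i,\kappa k}$, $k\ge1$, form a splitting of $p_{\sigma,\kappa}$. The trees that admit a system form an analytic set.

Every well-founded $S$ admits a system. Indeed, let $r$ be its rank function, so that $r(\sigma i)+1\le r(\sigma)<\omega_1$. Starting from the root, one may choose the pairs successively so that the point of $p_{\sigma,\kappa}$ lies in $W_{r(\sigma)}$.

By (F4), some tree with an infinite branch also admits a system. Restricting to the branch gives pairs $(w_\kappa,n_\kappa)$ and points $v_\kappa$, for all finite sequences $\kappa$, such that $v_\kappa$ and $(w_{\kappa k},n_{\kappa k})_{k\ge1}$ split $(w_\kappa,n_\kappa)$.

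Identify each subset of $\mathbb N$ with its increasing enumeration. For finite $G$ put $z_G=v_G$. For infinite $G$, the sets $[w_F,n_F]$, with $F$ a finite initial segment of $G$, are closed, non-empty and nested, and their diameters in $W$ tend to zero. Let $z_G$ be their common point. We check that $(\mathbf x(z_G),y(z_G))$ is an $\epsilon$-switching tree.

Suppose that $F=G\cap[1,n]\ne G$, and let $k>n$ be the next element of $G$. If $G$ is infinite then $z_G\in[w_{Fk},n_{Fk}]$. If $G$ is finite then $z_G\sim_{n_G}w_G$, where $w_G\in[w_{Fk},n_{Fk}]$ and $n_G\ge n_{Fk}>k$. In both cases
$$z_G\sim_k w_{Fk}\sim_k v_F=z_F,$$
which gives property 1. Property 2 holds because $(w_{Fk},n_{Fk})$ is separated from $v_F$. $\Box$

**Lemma 2** *If $W_\alpha=\emptyset$ for some $\alpha<\omega_1$, then $W$ is a countable union of safe Borel sets.*

**Proof:** We show by induction on $\alpha$ that every analytic set $E$ disjoint from $W_\alpha$ can be covered by countably many safe Borel sets. This is trivial for $\alpha=0$.

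If $\alpha$ is a limit ordinal, (F2) covers $E$ by Borel sets $B_\beta\subseteq W\setminus W_\beta$, $\beta<\alpha$. The induction hypothesis applies to each of them.

Let $\alpha=\beta+1$. For $n\geq 1$ and $t\in\mathbb N^n$ define the coanalytic set
$$C_t=\{w: w\text{ begins with }t,\text{ and }W_\beta\cap[w,n]\text{ is safe}\}.$$
The set $W_\beta\cap C_t$ is safe. For if points $w_k$ of this set satisfied (2), then those with $k\ge n$ would all lie in $W_\beta\cap[w_n,n]$, and would show that the latter set is unsafe.

The sets $C_t$ cover the analytic set $E\cap W_\beta$. By (F2), so do some Borel sets $B_t\subseteq C_t$. Each $W_\beta\cap B_t$ is analytic and safe, so by (F3) it lies in a safe Borel set $D_t$. The remainder $E\setminus\bigcup_tD_t$ is analytic and disjoint from $W_\beta$, and the induction hypothesis applies to it. $\Box$

### 2.2 The Estimation Scheme

As $(Y,d)$ need not be separable, estimates cannot be taken from a fixed countable list. The next lemma supplies them.

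**Lemma 3** *Let $Z\subseteq X^k\times Y$ be analytic, and suppose that each section $Z_s$ has $d$-diameter at most $\epsilon$. There is a Borel map $g:X^k\to Y$ with $d(g(s),y)\le\epsilon$ for all $(s,y)\in Z$.*

**Proof:** The set
$$E=\{(s,y'):d(y,y')>\epsilon\text{ for some }y\in Z_s\}$$
is analytic. For $V$ in a countable base of $Y$, the set $C_V=\{s:Z_s\cap V=\emptyset\}$ is coanalytic.

Suppose that $y\in Z_s$ and $d(y,y')>\epsilon$. Then $d(y,\cdot)>\epsilon$ on some basic neighborhood $V$ of $y'$, and the diameter bound gives $s\in C_V$. Hence the sets $C_V\times V$ cover $E$. Apply (F2), and then apply (F1) to the projections of the resulting sets. This yields Borel sets $H_V\subseteq C_V$ such that the sets $H_V\times V$ cover $E$.

The complement of $\bigcup_V H_V\times V$ is Borel, has compact sections, contains $Z$, and misses $E$. Let $g$ be the function given by (F5), extended by a constant. $\Box$

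**Lemma 4** *If $W$ is a countable union of safe Borel sets, there is a Borel estimator such that, for each $v\in W$, $d(\hat y_n(\mathbf x_n(v)),y(v))\le2\epsilon$ for all large $n$.*

**Proof:** Let $D$ be safe and Borel. Each $w\in D$ admits a $k$ such that $d(y(w'),y(w))\le\epsilon$ for all $w'\in D$ with $w'\sim_k w$. For fixed $k$ this is a coanalytic condition on $w$. Using (F2), we may therefore cover $W$ by safe Borel sets $D_1,D_2,\ldots$, and find integers $k_j$, such that
$$w,w'\in D_j\ \text{ and }\ w\sim_{k_j}w'\quad\Longrightarrow\quad d(y(w),y(w'))\le\epsilon .$$
By Lemma 3 there are Borel maps $g_j:X^{k_j}\to Y$ with $d(g_j(\mathbf x_{k_j}(w)),y(w))\le\epsilon$ for $w\in D_j$.

Next we construct a test that rejects $g_j$ when it is inaccurate. Consider the Borel set
$$B_j=\{v\in W:d(g_j(\mathbf x_{k_j}(v)),y(v))>2\epsilon\},$$
and let $v\in B_j$. As $D_j$ is safe, there is an $n\ge k_j$ such that every $w\in D_j$ with $w\sim_nv$ satisfies $d(y(w),y(v))\le\epsilon$. By the triangle inequality no such $w$ can exist.

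Thus $B_j$ is covered by the coanalytic sets $\{v:\mathbf x_n(v)\notin\mathbf x_n(D_j)\}$, $n\geq 1$. By (F2) it is covered by Borel subsets $B_{j,n}$ of these sets. By (F1) there are Borel sets $Q_{j,n}\subseteq X^n$ that contain $\mathbf x_n(D_j)$ and miss $\mathbf x_n(B_{j,n})$.

Say that $j$ is *rejected* at time $m$ if $(x_1,\ldots,x_m)\notin Q_{j,m}$. At time $n$, find the least $j\le n$ with $k_j\le n$ that has not yet been rejected, and output $g_j(x_1,\ldots,x_{k_j})$. If there is no such $j$, output a fixed point of $Y$. This estimator is Borel.

Suppose that the data are $\mathbf x(v)$. An index $j$ with $v\in D_j$ is never rejected, so there is a least index $j^*$ that is never rejected. For all large $n$ the estimator uses $g_{j^*}$. Every $j$ with $v\in B_j$ is eventually rejected, so $v\notin B_{j^*}$. $\Box$

### 2.3 Proof of Theorem 4

Suppose first that $\mathcal A$ contains an $\epsilon$-switching tree and that some estimator is consistent. Put $F_1=\emptyset$. Given a finite set $F_k$, choose $n_k$ with $F_k\subseteq[1,n_k]$ such that the $n_k$'th estimate from $\mathbf x^{F_k}$ is within $\epsilon/2$ of $y_{F_k}$. Put $F_{k+1}=F_k\cup\{n_k+1\}$.

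The set $G=\bigcup_k F_k$ is infinite, and $G\cap[1,n_k]=F_k$. Hence $\mathbf x^G$ and $\mathbf x^{F_k}$ yield the same $n_k$'th estimate. For every $k$ this estimate is more than $\epsilon/2$ from $y_G$, which contradicts consistency.

Now suppose that $\mathcal A$ is analytic, non-empty, and contains no switching tree. For each $r\geq 1$, Lemmas 1, 2 and 4 give a Borel estimator $\hat y^r_n$ whose error is eventually at most $2^{-r}$ for every pair in $\mathcal A$. These estimators are combined by a selection rule like that of [2]. Let $r_n$ be the largest $r\le n$ such that
$$d(\hat y_n^l,\hat y_n^r)\le2^{1-l}\quad\text{for all }l\le r,$$
and put $\hat y_n=\hat y_n^{r_n}$.

Fix $(\mathbf x,y)\in\mathcal A$ and $r\geq 1$. For large $n$ the displayed condition holds for this $r$, so $r_n\ge r$ and
$$d(\hat y_n,y)\le d(\hat y_n^{r_n},\hat y_n^r)+d(\hat y_n^r,y)\le3\cdot2^{-r}.$$
As $r$ is arbitrary, the estimator is consistent. $\Box$

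## 3 Proof of Theorem 1

Embed $X$ homeomorphically as a Borel subset of a compact metric space $\overline X$. Let $Y$ be the compact space of probability measures on $\overline X\times\overline X$, with the lower semicontinuous metric
$$\|\gamma-\gamma'\|=\sup_B|\gamma(B)-\gamma'(B)|.$$
For $T\in\mathcal L$ let $\gamma_T$ be the distribution of $(u,Tu)$ under $\mu_0$. The map $T\mapsto\gamma_T$ is continuous, and $\|\gamma_S-\gamma_T\|=d(S,T)$. Hence
$$\mathcal A'=\{(\mathbf x,\gamma_T):(\mathbf x,T)\in\mathcal A\}$$
is analytic, and it contains a switching tree exactly when $\mathcal A$ does.

Clearly (a) implies (b). If (b) holds then the estimator $\gamma_{\hat T_n}$ is consistent for $\mathcal A'$, and Theorem 4 gives (c). If (c) holds then Theorem 4 gives a consistent Borel estimator $\hat\gamma_n$ for $\mathcal A'$. It remains to convert these measures into maps.

The conditional distribution $\gamma_u$ of the second coordinate given the first can be chosen jointly Borel in $(\gamma,u)$; see [5, Chapter 7]. Let $S_\gamma(u)$ be the point of $X$ having $\gamma_u$-mass greater than $1/2$, if there is one, and a fixed point of $X$ otherwise. This function is jointly Borel.

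Suppose that $\|\gamma-\gamma_T\|\le\delta$, and let $B=\{u\in X:\gamma_u\{Tu\}\le1/2\}$. The complement of the graph of $T$ has $\gamma$-measure at most $\delta$. Therefore $\gamma(B\times\overline X)\le2\delta$, and so $\mu_0(B)\le3\delta$. Since $S_\gamma=T$ outside $B$,
$$d(S_\gamma,T)\le3\|\gamma-\gamma_T\|.$$
The scheme $\hat T_n=S_{\hat\gamma_n}$ thus satisfies (a). $\Box$

**Remark:** The pairs for which a given Borel scheme is consistent form a Borel set. Consequently a family of transformations has a Borel scheme that is strongly consistent along almost every trajectory if and only if some Borel problem without a switching tree pairs each member of the family with almost all of its trajectories.

### 3.1 Hölder Maps

**Proof of Corollary 1:** Data from a countable set $C$ produce only countably many estimates. If the scheme is consistent then $\mathcal T_C$ lies in their strong closure, and is therefore separable.

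Conversely, suppose that every $\mathcal T_C$ is separable, and that $(\mathbf x^G,T_G)$ is an $\epsilon$-switching tree. By property 1 the maps $T_G$ all belong to a single $\mathcal T_C$. Let $S_1,S_2,\ldots$ be strongly dense in this set. Each $T_G$ belongs to one of the classes
$$\mathcal H_m=\{T:\rho(Tu,Tv)\le m\rho(u,v)^{1/m}\text{ for all }u,v\}.$$

Suppose that $G_i\to G$ in $\{0,1\}^{\mathbb N}$ and that $T_{G_i}\in\mathcal H_m$ for all $i$. By property 1, $T_{G_i}$ eventually agrees with $T_G$ at each point of the dense trajectory $\mathbf x^G$. Equicontinuity then gives $T_{G_i}\to T_G$ uniformly. As $d$ is lower semicontinuous, it follows that the sets
$$\{G:T_G\in\mathcal H_m,\ d(T_G,S_l)\le\epsilon/2\},\qquad m,l\ge1,$$
are closed.

These sets cover $\{0,1\}^{\mathbb N}$, so by Baire's theorem one of them contains a cylinder. Every cylinder contains an infinite set together with one of its finite initial segments. This contradicts property 2. Hence there is no switching tree, and Theorem 1 applies. $\Box$

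### 3.2 Two Examples

Let $X$ be a compact connected real-analytic submanifold of Euclidean space, with normalized volume $\mu_0$. Distinct real-analytic maps are at distance one, so for such maps a set is strongly separable only if it is countable.

**Example 1:** Let $T_\theta(u)$ be real-analytic in $(\theta,u)\in\mathbb R^p\times X$, and pair each $T_\theta$ with its dense trajectories. The functions that are real-analytic near the cube $[-m,m]^p$ form a Noetherian ring (Frisch [9]). On this cube, therefore, the equations $T_\theta x_i=x_{i+1}$, $i\geq 1$, are equivalent to finitely many of them.

It follows that each map is determined by an integer $m$ and a finite segment of its dense trajectory. Every $\mathcal T_C$ is thus countable, and a strongly consistent Borel scheme exists.

**Example 2:** Fix an irrational number $\alpha$, and define maps of the two-dimensional torus by
$$T_G(s,t)=(s+\alpha,\ t+s+f_G(s)),\qquad f_G(s)=\sum_{k\in G}e^{-k^2}\prod_{i=0}^{k-1}\sin^2\pi(s-i\alpha).$$
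These maps are real-analytic and area preserving, and they are uniquely ergodic by a theorem of Furstenberg [10].

The value $f_G(i\alpha)$ depends only on $G\cap[1,i]$. If $k$ is the least element of $G\,\Delta\,G'$, then $0<|f_G(k\alpha)-f_{G'}(k\alpha)|<1$, so $T_G\ne T_{G'}$. The trajectories of the origin therefore form a switching tree, and no scheme is strongly consistent for all of them.

## 4 Proof of Theorem 2

### 4.1 A Strongly Consistent Scheme

Part (a) uses the interpolation theorem of Adams and Nobel [2, Theorem 2 and Proposition 2], in the following form. Given $\mu_0$ and $M$, there is a Borel rule that converts a finite list of pairs in $X\times\mathbb R$ into a function on $X$. If $f$ is bounded and Borel, and $T$ is ergodic and preserves $\mu\in\mathcal D(\mu_0,M)$, then along almost every trajectory the functions obtained from $(x_i,f(x_i))_{i\le n}$ converge to $f$ in $L_1(\mu)$.

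List the Borel maps $X\to X$ as $S_\xi$, $\xi<2^{\aleph_0}$, and define
$$\ell(x,y)=\min\{\xi:S_\xi x=y\}.$$
Given $x_1,\ldots,x_n$, put $\xi_i=\ell(x_i,x_{i+1})$ for $i<n$. For each label $\xi$ that occurs, apply the interpolation rule to the pairs $(x_i,I\{\xi_i=\xi\})_{i<n}$. Let $\hat B_{\xi,n}$ be the set on which the resulting function exceeds $1/2$. Define
$$\hat T_n(u)=S_{\xi_i}(u),\quad\text{where }i<n\text{ is least such that }u\in\hat B_{\xi_i,n},$$
and put $\hat T_n(u)=u$ if there is no such $i$. Each estimate is a Borel map.

Let $T=S_\alpha$ be ergodic and preserve a measure in $\mathcal D(\mu_0,M)$. Put $B_\xi=\{x:\ell(x,Tx)=\xi\}$. The sets $B_\xi$, $\xi\le\alpha$, partition $X$, and $T=S_\xi$ on $B_\xi$.

**Claim 1:** Each $B_\xi$ is $\mu_0$-measurable, and countably many of them cover almost all of $X$.

**Proof:** A union of fewer than $2^{\aleph_0}$ measurable sets is measurable. To see this, choose a countable subunion of maximal measure. What remains is a union of fewer than $2^{\aleph_0}$ null sets, and is null by assumption. Hence
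$$B_\xi=\{S_\xi=T\}\setminus\bigcup_{\eta<\xi}\{S_\eta=T\}$$
is measurable. Only countably many $B_\xi$ have positive measure. As $\alpha<2^{\aleph_0}$, the others have null union. $\Box$

For each $B_\xi$ of positive measure choose a Borel subset $B'_\xi$ of the same measure. The initial points whose trajectories remain in $\bigcup B'_\xi$ form a Borel set of full measure. On this set every $\xi_i$ is a countably valued Borel function of the initial point. It follows that the scheme is orbitwise measurable.

Almost every trajectory visits every $B'_\xi$, and by the interpolation theorem it satisfies $\mu_0(\hat B_{\xi,n}\,\Delta\,B'_\xi)\to0$ for each of these countably many $\xi$. For such a trajectory and any $N<n$,
$$d(\hat T_n,T)\le\mu_0\Big(X\setminus\bigcup_{i\le N}B'_{\xi_i}\Big)+\sum_{i\le N}\mu_0(\hat B_{\xi_i,n}\,\Delta\,B'_{\xi_i}).$$
Part (a) follows on letting $n\to\infty$ and then $N\to\infty$. $\Box$

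### 4.2 A Model With No Scheme

By means of a measure preserving Borel isomorphism, replace $[0,1)$ by $X=\{0,1\}^{\mathbb N}$ with the coin-tossing measure. We use a variant of the family in [2, Section 5.2]. For $\phi\in\{0,1\}^{\mathbb N}$ define, modulo 2,
$$(T_\phi x)(k)=x(k)+\prod_{i<k}x(i)+\begin{cases}\phi(j)\,x(2j+1)&\text{if }k=2j+2,\ j\ge1,\\0&\text{otherwise.}\end{cases}\tag{3}$$

The amount added to $x(k)$ is a function of the preceding digits, and its sum over all $2^{k-1}$ choices of those digits is odd. By induction on $k$, $T_\phi$ permutes the cylinders of length $k$ in a single cycle. It is therefore measure preserving and ergodic.

If $\phi(j)\ne\psi(j)$ then $T_\phi x\ne T_\psi x$ whenever $x(2j+1)=1$. Thus
$$d(T_\phi,T_\psi)\ge1/2\quad\text{for }\phi\ne\psi.\tag{4}$$

Silver forcing consists of the partial functions from $\mathbb N$ to $\{0,1\}$ with co-infinite domain, ordered by extension. Start with a model $V_0$ of ZFC and the continuum hypothesis, and iterate this forcing $\omega_2$ times with countable support. Let $V_\alpha$ be the model at stage $\alpha$. The *iterated Silver model* is $V_{\omega_2}$. It has the following standard properties (see [3, 12]).

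* **(S1)** Cardinals are preserved, and $X\cap V_\alpha$ has cardinality $\aleph_1$ for each $\alpha<\omega_2$.
* **(S2)** If $\alpha\le\omega_2$ has uncountable cofinality, then $X\cap V_\alpha=\bigcup_{\beta<\alpha}X\cap V_\beta$.
* **(S3)** $X\cap V_0$ is not null in $V_{\omega_2}$. (The iteration has the Sacks property, so every null set is contained in a Borel null set coded in $V_0$.)

Work in $V_{\omega_2}$, and let any scheme be given. By (4), for given data $x_1,\ldots,x_n$ there is at most one $\psi$ with $d(\hat T_n,T_\psi)<1/4$. Call it $\Psi(x_1,\ldots,x_n)$, and let $\Psi$ be the zero sequence when there is none.

By (S1) and (S2), each $\beta<\omega_2$ admits a larger $\beta'<\omega_2$ such that $\Psi$ maps all tuples from $X\cap V_\beta$ into $V_{\beta'}$. Repeating this step $\omega_1$ times gives an $\alpha<\omega_2$ of cofinality $\omega_1$. By (S2), $X\cap V_\alpha$ is closed under $\Psi$.

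Let $\phi$ be the Silver generic sequence added at stage $\alpha$, so that $\phi\notin V_\alpha$. Put $a(x)=\{j\geq 1:x(2j+1)=1\}$, and define
$$E=\{x\in X\cap V_\alpha:\text{ the restriction }\phi|_{a(x)}\text{ belongs to }V_\alpha\}.$$

**Claim 2:** $E$ is not null.

**Proof:** Let $a\subseteq\mathbb N$ belong to $V_\alpha$. A Silver condition leaves infinitely many places undefined, either in $a$ or in its complement. It can therefore be extended to a condition defined on the whole of the other set. By genericity, one of $\phi|_a$ and $\phi|_{\mathbb N\setminus a}$ belongs to $V_\alpha$.

The map that reverses every digit preserves the measure and the set $X\cap V_\alpha$, and it replaces $a(x)$ by its complement. Hence $E$ and its image under this map cover $X\cap V_\alpha$. The claim follows from (S3). $\Box$

**Claim 3:** $T_\phi E\subseteq E$.

**Proof:** Let $x\in E$. Formula (3) computes $T_\phi x$ from $x$ and $\phi|_{a(x)}$, so $T_\phi x\in V_\alpha$. Since $\phi\notin V_\alpha$ we have $a(x)\neq\mathbb N$, and so $x$ has a zero digit. The product in (3) then vanishes for large $k$, and $a(T_\phi x)$ differs from $a(x)$ by a finite set. Thus $\phi|_{a(T_\phi x)}\in V_\alpha$. $\Box$

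Let $x\in E$. By Claim 3 every term of its trajectory under $T_\phi$ lies in $V_\alpha$. Therefore $\Psi(x,\ldots,T_\phi^{n-1}x)$ lies in $V_\alpha$, and cannot equal $\phi$. This means that $d(\hat T_n,T_\phi)\ge1/4$ for every $n$. Together with Claim 2, this proves part (b). $\Box$

## 5 Pointwise Reconstruction

In this section $X=[0,1)$, and $P=\lambda\times\lambda$ is the joint distribution of the initial point $x$ and the argument $u$.

### 5.1 Sigma-Compact Families

**Proof of Theorem 3(a):** Write $\mathcal T$ as an increasing union of weakly compact sets $K_j$. These sets are norm compact in $L_1(\lambda)$. We may therefore choose integers $0=k_0<k_1<\cdots$ such that
$$\|T-f_j\|_1\le2^{-j}\quad\text{for all }T\in K_j,\ j\geq 1,$$
where $f_j$ is the conditional expectation of $T$ given the dyadic intervals of length $2^{-k_j}$. Let $C_j(u)$ be the dyadic interval of this length that contains $u$.

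Given $x_1,\ldots,x_n$ with $n\ge2$, let $j_n(u)$ be the largest $j\le n$ such that $C_j(u)$ contains at least $(n-1)2^{-k_j}/2$ of the terms $x_1,\ldots,x_{n-1}$. Let $\hat T_n(u)$ be the average of $x_{i+1}$ over those $i<n$ for which $x_i$ lies in this interval.

Fix $T\in\mathcal T$ and define
$$H_j(x,u)=2^{k_j}\sup_{m\ge1}\frac1m\sum_{i=0}^{m-1}|T-f_j|(T^ix)\,I\{T^ix\in C_j(u)\}.$$
Applying the maximal ergodic inequality for fixed $u$, and integrating over $u$, gives
$$P\{H_j>\epsilon\}\le\|T-f_j\|_1/\epsilon.$$
The right side is summable, so $H_j\to0$ almost everywhere. Likewise $f_j(u)\to Tu$ almost everywhere.

For $j=j_n(u)$, the definition of the scheme gives
$$|\hat T_n(u)-f_j(u)|\le2H_j(x,u).$$
By the ergodic theorem $j_n(u)\to\infty$ almost everywhere, and (1) follows. $\Box$

### 5.2 A Counterexample

**Proof of Theorem 3(b):** Let $\Omega=\{0,1\}^{\mathbb N}$ carry the coin-tossing measure, and let $R$ be the adding machine, with the first digit least significant. Apart from a countable set, identify $(\mathbb Z/3)\times\Omega$ with $[0,1)$ by
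$$(s,v)\mapsto\frac13\Big(s+\sum_kv(k)2^{-k}\Big),\qquad s\in\{0,1,2\}.$$
Let $\pi(y)\in\mathbb Z/3$ indicate the third of $[0,1)$ that contains $y$.

Let $\mathcal G$ be the space of Borel maps $g:\Omega\to\mathbb Z/3$, modulo null sets. It is complete when the distance between two maps is the measure of the set on which they differ. Define
$$T_g(s,v)=(s+1+g(Rv)-g(v),\ Rv).$$
Each $T_g$ is conjugate to the ergodic group rotation $T_0$, and so belongs to $\mathcal E$.

Given an orbitwise measurable scheme, let $A_n(g)$ be the set of pairs $(x,u)$ such that
$$\pi\big(T_n(u;x,\ldots,T_g^{n-1}x)\big)\ne\pi(T_gu).$$
If the scheme satisfies (1) on $\mathcal E$, or is weakly consistent on $\mathcal E$, then
$$P(A_n(g))\to0\quad\text{for every }g\in\mathcal G.\tag{5}$$
Assuming (5), we find a $g$ such that almost every $(x,u)$ lies in infinitely many $A_n(g)$. This proves both assertions, since $T_gu$ is almost surely interior to its third.

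Put $e_N(g)=P(\bigcup_{n\ge N}A_n(g))$. Whether $(x,u)\in A_n(g)$ depends on $g$ only through its values at $n+2$ points, each uniformly distributed on $\Omega$. The probability of a finite union of these events is therefore continuous in $g$, and $e_N$ is lower semicontinuous. By Baire's theorem it suffices to prove the following.

**Claim 4:** For every $N$ and $\delta>0$, the set $\{e_N>1-\delta\}$ is dense in $\mathcal G$.

**Proof:** Fix $g\in\mathcal G$, an integer $q=2^m\geq 2$, and $\eta>0$. Put $J=q^2$.

We choose integers $L_0=0$, $L_1=m$, $L_2,\ldots,L_{J+1}$, with $L_{j+1}\ge L_j+m$, and times $n_1,\ldots,n_J$. Once $L_0,\ldots,L_j$ are known, define elements of $\mathbb Z/q$ by
$$\kappa_j(v)=\sum_{i=1}^m v(L_j+i)2^{i-1},\qquad\theta_j=\kappa_0+\cdots+\kappa_j,$$
and for $c\in\mathbb Z/q$ put
$$g_{j,c}=g+I\{\theta_j=c\}.$$
For $1\le j\le J$, use (5) to choose $n_j\ge N$ such that $P(A_{n_j}(g_{j,c}))<\eta$ for every $c$. Then choose $L_{j+1}$ so that $n_j2^{-L_{j+1}}<\eta$.

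Let $g^*=g_{J,0}$, which is at distance $1/q$ from $g$. Write $x=(s,v)$ and $u=(t,w)$, and put
$$c_j=-(\kappa_{j+1}+\cdots+\kappa_J)(v).$$

Fix $j\geq 1$. Outside an event of probability at most $\eta$, the digits beyond position $L_{j+1}$ are constant along $v,\ldots,R^{n_j-1}v$. In that case $g^*=g_{j,c_j}$ at these points, and the trajectories of $x$ under the two corresponding transformations have the same first $n_j$ terms. Discard also the $q$ events $A_{n_j}(g_{j,c})$. It follows that, outside an event of probability at most $J(q+1)\eta$, the estimates made from the $T_{g^*}$-trajectory of $x$ satisfy
$$\pi(\hat T_{n_j}u)=\pi(T_{g_{j,c_j}}u)\quad\text{for }1\le j\le J.\tag{6}$$

The variables $\theta_1(w),\ldots,\theta_J(w)$ are independent and uniform on $\mathbb Z/q$, and are independent of $v$. With probability $1-(1-1/q)^J$, therefore, $\theta_j(w)=c_j$ for some $j$. Except with probability $1/q$, the map $R$ changes none of the digits of $w$ beyond the first $m$, and then $\theta_j(Rw)=\theta_j(w)+1$. When both events occur,
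$$\pi(T_{g_{j,c_j}}u)=\pi(T_gu)-1.\tag{7}$$

Finally, $T_{g^*}u=T_gu$ except with probability at most $2/q$. When this equality holds along with (6) and (7), we have $(x,u)\in A_{n_j}(g^*)$. Hence
$$e_N(g^*)\ge1-(1-1/q)^{q^2}-3/q-q^2(q+1)\eta .$$
Taking $q$ large and then $\eta$ small proves the claim, and with it the theorem. $\Box$

**Remark:** For Borel schemes and almost every trajectory, neither strong nor pointwise reconstructibility implies the other. The family $\{T_g\}$ cannot be reconstructed pointwise. It can be reconstructed strongly, because $T_gu$ is determined by $u$ and $\pi(T_gu)$, and the weakly consistent scheme of [2] recovers the latter. On the other hand, the counterexample of [2] to strong reconstruction is weakly compact, so Theorem 3(a) reconstructs it pointwise.
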